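# PARALLEL STATE TRACKING COSTS A MATRIX MULTIPLICATION PER TOKEN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A state-space model (SSM) that rotates a $d$-dimensional state spends $d^2$ multiplications per token when run sequentially, whereas a parallel scan spends a matrix product per token. Diagonal, block-diagonal and quaternionic SSMs are designed around this gap, on the assumption that no better parallel algorithm exists. We prove the assumption for arbitrary arithmetic circuits. Let $\omega$ be the exponent of matrix multiplication. Once $d$ and $T/D$ exceed a constant, a circuit of depth $D$ that applies $T$ rotations to a *single vector* needs $\Omega\big(Td^2\min\{d^{\omega-2},\log(T/D)\}\big)$ multiplications and divisions. The optimal cost of any unbounded speed-up is therefore $d^{\omega+o(1)}$ per token, and parallel evaluation attains the sequential exponent if and only if $\omega=2$. No rational encoding of rotations lowers this cost. The proof follows the circuit along a curve on which the transitions tend to infinity, and extracts from it an algorithm for $\Omega(T)$ independent matrix products.

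## 1 INTRODUCTION

The state tracking ability of an SSM depends on the size of the blocks in its transition matrices. Commuting transitions are confined to solvable groups, and larger blocks reach further non-solvable ones (Merrill et al., 2024; Rochau, 2027). Large blocks are avoided because of their cost in training. A sequential pass multiplies each transition by a vector, while a parallel scan multiplies the transitions by one another (Blelloch, 1990).

Icosian (Anonymous, 2026) lowers this cost in dimension four by encoding each rotation as two quaternions. Its authors compare Clifford rotors with matrices in higher dimensions and conclude that the saving ends at four. That comparison covers two encodings and one algorithm. Another encoding might compose more cheaply, and a parallel algorithm might avoid composing rotations altogether, since only their action on the state is wanted.

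The second possibility does occur. Multiplying triangular matrices is as hard as multiplying dense ones, yet triangular recurrences parallelize with constant overhead (Section 4.3). The usual reductions from matrix multiplication cannot exclude the same for rotations. They ignore depth, so they also apply to the sequential algorithm and cannot prove more than $d^2$ per token.

We give a reduction that uses depth. Our contributions are the following:

- **A Lower Bound for All Circuits.** For rotations and for dense transitions, every circuit of depth $o(T)$ does $\Omega(d^\omega)$ work per token (Theorem 1). We assume nothing about chunks, communication or what the intermediate values represent.
- **The Exact Exponent.** The optimal parallel cost per token is $d^{\omega+o(1)}$ (Corollary 1). Up to a factor $d^{o(1)}$, an arbitrarily slowly growing speed-up costs as much as logarithmic depth.
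- **A Limit on Encodings.** Every rational encoding of $\mathrm{SO}(d)$ needs $\Omega(d^\omega)$ operations per composition, even if it is redundant and its encoder and decoder are free (Corollary 2).

## 2 PRELIMINARIES

We fix the model of computation and then recall two tools from algebra.

### 2.1 Recurrences and Circuits

Let $\mathcal G$ be $\mathrm{SO}(d)$ or $\mathrm{GL}(d,\mathbb R)$. A layer has $n$ independent blocks, each running

$$h_t=a_tA_th_{t-1}+b_t,\qquad A_t\in\mathcal G,\quad h_t\in\mathbb R^d,\quad t=1,\dots,T.\tag{1}$$

The scalar decays $a_t\neq0$ and the vectors $b_t$ are constants. A circuit that reads them as inputs can be specialized to this case.

**Definition 1** (Circuit, Work and Depth)**.** *The inputs of a circuit are the entries of the $nT$ transitions and the $n$ initial states. A gate multiplies two affine combinations of inputs and earlier gates, or takes the reciprocal of one. Coefficients may be complex. The* work *$S$ is the number of gates, and the* depth *$D$ is the length of the longest chain of gates. A gate is* mixing *if it can be reached from entries of two different transitions, and $S_{\rm mix}$ counts these gates.*

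*The circuit* evaluates the layer *if, on some nonempty open subset of $\mathcal G^{nT}\times\mathbb R^{nd}$, it never divides by zero and each coordinate of each $h_T$ equals a fixed affine combination of inputs and gates.*

Linear operations are free and only final states are required, which strengthens a lower bound. Algorithms with finitely many comparisons are covered, since one branch is taken on an open set. Sequential evaluation has $S\le nTd^2$ and $D=T$, so we call $T/D$ the *speed-up*.

### 2.2 Matrix Multiplication

The *rank* of a trilinear form is the least number of products of three linear forms, one in each argument, that sum to it. A complex form has *border rank* at most $r$ if it lies in the Zariski closure of the forms of rank at most $r$. This closure is defined by polynomials with rational coefficients. The form

$$\mathrm{MM}_{q,s}(X,Y,Z)=\sum_{i=1}^q\operatorname{tr}(Z_iY_iX_i),\qquad X_i,Y_i,Z_i\in\mathbb C^{s\times s},$$

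represents $q$ independent matrix products. The exponent $\omega\in[2,3]$ is the infimum of the $\beta$ for which $\mathrm{MM}_{1,s}$ has rank $O(s^\beta)$.

**Proposition 1** (Asymptotic Sum Inequality; Schönhage, 1981)**.** *For $s\ge2$, the border rank of $\mathrm{MM}_{q,s}$ is at least $qs^\omega$.*

### 2.3 Absolute Values

We measure growth at infinity by a discrete non-archimedean absolute value on a field $F\supset\mathbb C$, trivial on $\mathbb C$. The basic example is $|\varphi|=2^{\deg\varphi}$ on rational functions. Elements of $\mathcal O=\{\varphi:|\varphi|\le1\}$ are called *integral*. A bar denotes the *residue*, the class modulo $\{\varphi:|\varphi|<1\}$. The norm $\|W\|$ of a matrix or vector is the largest absolute value of an entry.

By the Smith normal form, every matrix is diagonal in suitable $\mathcal O$-bases. The absolute values of the diagonal entries are its *singular values*. The *volume* of a $2k\times k$ matrix is the product of its singular values, which is also the largest absolute value of a $k\times k$ minor. Finally, put

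$$\rho(W)=\min\{\operatorname{rank}(W-W'):W'\text{ integral}\}.$$

Then $\rho(W_1\pm W_2)\le\rho(W_1)+\rho(W_2)$, and $W$ has at least $\rho(W)$ singular values above $1$.

## 3 THE COST OF A PARALLEL RECURRENCE

We feed the circuit large transitions while keeping its gates small. Low depth then forces the product of the transitions to be small, so extensive cancellation must occur. We show that equations which maintain this cancellation contain matrix multiplication. Proofs are deferred to Appendix A.

### 3.1 Defining the Test Family

Fix a circuit that evaluates the layer, with $d\ge4000$ and $T\ge11$. Put

$$k=1000\lfloor d/4000\rfloor,\qquad L=n\lfloor T/11\rfloor,\qquad m=Lk^2/10^6,\qquad s=3k/50.$$

We use linear maps $N_1,\dots,N_L:\mathbb C^m\to\mathbb C^{k\times k}$ with the following property. Their existence is shown in Appendix A.1.

> **(C)** For every nonzero vector $p$ over any extension field of $\mathbb C$, at least $9L/10$ of the matrices $N_i(p)$ have rank at least $9k/10$.

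Choose two isotropic subspaces of $\mathbb C^d$ of dimension $2k$ that are dual under the standard bilinear form. Let $\iota(G)$ act on them by $G$ and $G^{-\top}$, and trivially on the orthogonal complement of their sum. This defines a homomorphism $\iota:\mathrm{GL}(2k,\mathbb C)\to\mathrm{SO}(d,\mathbb C)$.

**Definition 2** (Test Family)**.** *Fix a point $(A^\circ,h_0^\circ)$ in the open set of Definition 1. In each block put $C_t=A_t^\circ\cdots A_1^\circ$, $C_0=I$, and substitute*

$$h_0=h_0^\circ,\qquad A_t=C_t\,\iota(G_t)\,C_{t-1}^{-1}.$$

*The sequence $G_1,\dots,G_T$ consists of $\lfloor T/11\rfloor$ periods followed by identity matrices. The $L$ periods are numbered consecutively across the blocks. Period $i$ consists of ten $2k\times2k$ matrices of indeterminates $B_{i,1},\dots,B_{i,10}$, followed by the shear*

$$U_i=\begin{pmatrix}I&N_i(p)\\0&I\end{pmatrix},$$

*where $p=(p_1,\dots,p_m)$ are further indeterminates.*

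We write $B$ for the list of all entries of the $B_{i,l}$. Setting $B_{i,l}=I$ and $p=0$ returns the point $A^\circ$, so the gates become well-defined elements $g_1,\dots,g_S$ of $\mathbb C(B,p)$. The inputs are affine in $p$ over $\mathbb C(B)$. Define

$$M_0=I,\qquad M_i=U_iB_{i,10}\cdots B_{i,1}M_{i-1},\qquad M=M_L.$$

The circuit need not compute $M$. Its depth nevertheless constrains $M$, and this is the only place where depth enters.

**Proposition 2** (The Product Has Low Degree in the Gates)**.** *Every entry of $M$ is a complex polynomial of degree at most $2nD$ in the inputs and gates.*

### 3.2 Large Transitions with Small Gates

Let $f_1,\dots,f_m$ be linear combinations of $p_1,\dots,p_m,g_1,\dots,g_S$ whose coefficients are new independent indeterminates. Let $K$ be the field that these coefficients generate over $\mathbb C$. Put $F=K(B,p)$ and $\theta=2^{S/m}$.

Fixing some of the $f_a$ and some of the $p_a$ leaves a curve. On one such curve the gates grow at most $\theta$ times as fast as $p$, on a logarithmic scale.

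**Proposition 3** (A Point at Infinity)**.** *There are an index $j\in\{1,\dots,m\}$ and a discrete absolute value on $F$, trivial on $K(B)$, with these properties.*

*(i) We have $R:=\|p\|>1$, and every input and gate has absolute value at most $R^\theta$.*

*(ii) The elements $B,f_1,\dots,f_{j-1},p_j,\dots,p_m$ form a transcendence basis of $F$ over $K$. In this basis, the partial derivative $\partial_c$ with respect to any entry of $B$ satisfies $|\partial_c\varphi|\le|\varphi|$ for all $\varphi\in F$.*

We fix this absolute value from now on. Propositions 2 and 3 give

$$\|M\|\le R^{2nD\theta}.\tag{2}$$

### 3.3 Cancellation in the Product

By (C), most of the $L$ shears stretch many directions by the factor $R$. Their product can be small only if the state often lies close to the directions that they contract.

Write the first $k$ columns of $B_{i,10}\cdots B_{i,1}M_{i-1}$ as $\binom{P_i}{Q_i}$, with square blocks. The block $Q_i$ is invertible because $B_{i,10}$ is a matrix of new indeterminates. Put $W_i=P_iQ_i^{-1}$, and call period $i$ *degenerate* if $\rho(W_i)\ge3k/20$.

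**Proposition 4** (Small Products Have Degenerate Periods)**.** *If $\|M\|<R^{L/20}$, then at least $L/5$ periods are degenerate.*

### 3.4 Extracting Matrix Multiplication

In a degenerate period, $\det Q_i$ is highly sensitive to $B$ when $p$ is held fixed. By Proposition 3(ii), it is insensitive when $p$ is adjusted to preserve $f_1,\dots,f_{j-1}$. The large derivatives must therefore be reproduced by derivatives of the $f_a$, which the circuit computes. At third order this yields the following.

**Proposition 5** (Degenerate Periods Multiply Matrices)**.** *If $q$ periods are degenerate, there are three subspaces of $(\mathbb C^{s\times s})^q$, each of codimension at most $2m$, on whose product $\mathrm{MM}_{q,s}$ has border rank at most $6S_{\rm mix}$.*

### 3.5 The Work Bound

A restriction of such small codimension still has border rank $\Omega(qs^\omega)$ (Lemma 1 in Appendix A.5). Combining this with Equation 2 gives our main result.

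**Theorem 1** (Work of a Parallel Recurrence)**.** *There is an absolute constant $c>0$ such that the following holds for all $d\ge4000$ and $n,T\ge1$. Every circuit of depth $D$ that evaluates a layer of $n$ blocks in $\mathrm{SO}(d)$ or $\mathrm{GL}(d,\mathbb R)$ satisfies*

$$\text{(a)}\quad S_{\rm mix}\ge c\,nT\,d^{\omega}\qquad\text{or}\qquad\text{(b)}\quad S\ge c\,nT\,d^2\log_2\frac{T}{880D}.$$

*In particular, a speed-up of at least $880\cdot2^{d^{\omega-2}}$ requires work at least $c\,nTd^\omega$.*

The recently announced bound $\omega\le9/4$ (OpenAI, 2026) puts this threshold at no more than $880\cdot2^{d^{1/4}}$. The proof does not use that bound.

## 4 CONSEQUENCES

### 4.1 The Optimal Parallel Cost

Let $w(d)$ be the infimum of $\liminf_{T\to\infty}S/T$ over all families of circuits that evaluate one block in depth $o(T)$. Without the condition on depth, this quantity is at most $d^2$.

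**Corollary 1** (The Parallel Exponent)**.** *For both $\mathrm{SO}(d)$ and $\mathrm{GL}(d,\mathbb R)$ we have $w(d)=d^{\omega+o(1)}$, and this exponent is attained in depth $O(\log T)$. Hence $w(d)=d^{2+o(1)}$ if and only if $\omega=2$.*

The parallel scan with fast matrix multiplication thus has the optimal exponent. An exact parallel algorithm with the sequential cost would prove $\omega=2$.

### 4.2 Encodings of Rotations

A *composition scheme* consists of three fixed circuits: an encoder from $\mathrm{SO}(d)$ to some $\mathbb C^e$, a merge from $\mathbb C^e\times\mathbb C^e$ to $\mathbb C^e$, and a decoder. For every power of two $T$, encoding $T$ rotations, merging along a balanced tree and decoding must return their product on some nonempty open set. The merge need not be associative.

Quaternion pairs and Clifford rotors are examples. Multiplying a rotor by its scalar part removes the sign ambiguity and makes it a polynomial function of the rotation.

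**Corollary 2** (No Cheaper Encoding)**.** *For $d\ge4000$, the merge of every composition scheme has at least $c\,d^\omega$ gates, whatever the sizes of the encoding, the encoder and the decoder.*

Savings of the kind that Icosian obtains in dimension four are therefore limited to a factor $d^{o(1)}$ over fast matrix multiplication.

### 4.3 Triangular and Higher-Order Recurrences

The lower bound is not a consequence of expensive composition alone. A product of two triangular $d\times d$ matrices contains a dense product of size $\lfloor d/3\rfloor$. Yet a triangular recurrence can be solved one coordinate at a time by $d$ scalar scans, with work $O(Td^2)$ and depth $O(d\log T)$. Invertible triangular matrices form a solvable group, and Theorem 1 shows that this shortcut has no counterpart for rotations unless $\omega=2$.

The theorem also applies to scalar recurrences of higher order, $x_t=\sum_{l=1}^b\alpha_{t,l}x_{t-l}$, whose sequential work is $Tb$.

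**Corollary 3** (Recurrences of Order $b$)**.** *For $b\ge8000$, division-free circuits that compute $x_1,\dots,x_T$ from the coefficients and initial values in depth $o(T)$ have work $\Omega(Tb^{\omega-1})$ as $T\to\infty$, with an absolute implied constant.*

## 5 RELATED WORK

**Structured SSMs.** Householder products (Siems et al., 2025), block-diagonal matrices (Walker et al., 2025), sparse transitions (Terzic et al., 2025) and quaternions (Anonymous, 2026) all seek non-commutative dynamics without a dense scan. Rochau (2027) characterizes the finite groups that continuous stacks with given block sizes decide. Merrill et al. (2026) place linear RNNs in circuit classes of nearly logarithmic depth, at a resolution that does not distinguish polynomial amounts of work. Johnson et al. (2026) show that banded operators fill in during one tree-structured computation, and explicitly leave other exact algorithms aside.

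**Work and Depth.** Parallel evaluation of recurrences goes back to Kogge & Stone (1973). Hyafil & Kung (1977) and Snir (1986) prove constant-factor overheads for first-order recurrences and for prefix computation. The reliance of shallow algorithms on matrix products is known for graph problems as the transitive closure bottleneck (Karp & Ramachandran, 1990). Inversion and the determinant are known to have exponent $\omega$ at any depth (Bürgisser et al., 1997, Chapter 16). We know of no earlier reduction that derives this exponent from the depth of a general circuit, for a problem whose sequential work is linear in its input size.

**Techniques.** Shoup & Smolensky (1997) and Raz (2010) use the fact that a shallow circuit has coefficients of low degree in its labels, and Proposition 2 is a version of it. The Bézout count in Proposition 3 is the degree bound of Strassen (1973a). The rank bound for third derivatives follows Strassen (1973b) and Baur & Strassen (1983). Multiplication by commutators appears in Ben-Or & Cleve (1992), and Lemma 1 uses Borel-fixed subspaces as in Landsberg & Michałek (2018). The new step is to use the degree bound to locate a point at infinity, and to turn the cancellation there into matrix multiplication.

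## 6 CONCLUSION

Applying a long sequence of rotations to one vector in parallel is as hard as multiplying one pair of matrices per token. This holds for every arithmetic circuit and every rational encoding. Together with the known dependence of expressivity on block size, it gives the cost of larger rotation blocks: $d^{\omega-1+o(1)}$ operations per state coordinate and token, against $d$ for a sequential pass.

**Limitations.** The lower bound is unconditional, but it exceeds the sequential cost only if $\omega>2$. The matching upper bound makes this unavoidable at the level of exponents. For speed-ups below the threshold of Theorem 1 we prove only a logarithmic overhead, and the true cost there remains open. The model is exact and rational, so approximate algorithms and transcendental gates are not covered. We did not optimize constants: the proof gives $c=10^{-11}$ and says nothing about the crossover between small block sizes.

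## AI USE STATEMENT

The results, proofs and text were produced by an AI system. They have not been independently refereed or formally verified.

## REFERENCES

Anonymous. Non-abelian state tracking with quaternionic state space models. Submitted to ICLR 2027, 2026.

W. Baur and V. Strassen. The complexity of partial derivatives. *Theoretical Computer Science*, 22, 1983.

M. Ben-Or and R. Cleve. Computing algebraic formulas using a constant number of registers. *SIAM Journal on Computing*, 21, 1992.

G. E. Blelloch. Prefix sums and their applications. Technical report, Carnegie Mellon University, 1990.

A. Borel. *Linear Algebraic Groups*. Springer, 2nd edition, 1991.

P. Bürgisser, M. Clausen, and M. A. Shokrollahi. *Algebraic Complexity Theory*. Springer, 1997.

L. Hyafil and H. T. Kung. The complexity of parallel evaluation of linear recurrences. *Journal of the ACM*, 24, 1977.

B. K. Johnson, T. Goralski, A. Semwal, H. Shen, and H. J. Jang. Streaming structured inference with Flash-SemiCRF. arXiv:2604.18780, 2026.

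R. M. Karp and V. Ramachandran. Parallel algorithms for shared-memory machines. In *Handbook of Theoretical Computer Science*, volume A, 1990.

P. M. Kogge and H. S. Stone. A parallel algorithm for the efficient solution of a general class of recurrence equations. *IEEE Transactions on Computers*, C-22, 1973.

J. M. Landsberg and M. Michałek. A $2n^2-\log_2(n)-1$ lower bound for the border rank of matrix multiplication. *International Mathematics Research Notices*, 2018.

W. Merrill, J. Petty, and A. Sabharwal. The illusion of state in state-space models. In *ICML*, 2024.

W. Merrill, H. Jiang, Y. Li, A. Lin, and A. Sabharwal. Why are linear RNNs more parallelizable? arXiv:2603.03612, 2026.

OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.

R. Raz. Elusive functions and lower bounds for arithmetic circuits. *Theory of Computing*, 6, 2010.

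D. Rochau. Orbit: State tracking with orthogonal and triangular state-space models. arXiv:2612.47027, 2027.

A. Schönhage. Partial and total matrix multiplication. *SIAM Journal on Computing*, 10, 1981.

V. Shoup and R. Smolensky. Lower bounds for polynomial evaluation and interpolation problems. *Computational Complexity*, 6, 1997.

J. Siems, T. Carstensen, A. Zela, F. Hutter, M. Pontil, and R. Grazzi. DeltaProduct: Improving state-tracking in linear RNNs via Householder products. In *NeurIPS*, 2025.

M. Snir. Depth-size trade-offs for parallel prefix computation. *Journal of Algorithms*, 7, 1986.

H. Stichtenoth. *Algebraic Function Fields and Codes*. Springer, 2nd edition, 2009.

V. Strassen. Die Berechnungskomplexität von elementarsymmetrischen Funktionen und von Interpolationskoeffizienten. *Numerische Mathematik*, 20, 1973a.

V. Strassen. Vermeidung von Divisionen. *Journal für die reine und angewandte Mathematik*, 264, 1973b.

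A. Terzic, N. Menet, M. Hersche, T. Hofmann, and A. Rahimi. Structured sparse transition matrices to enable state tracking in state-space models. In *NeurIPS*, 2025.

B. Walker, L. Yang, N. Muca Cirone, C. Salvi, and T. Lyons. Structured linear CDEs: Maximally expressive and parallel-in-time sequence models. In *NeurIPS*, 2025.

## A PROOFS

### A.1 Property (C) and Proof of Proposition 2

**Existence of the maps $N_i$.** The $k\times k$ matrices of corank at least $e$ form a closed cone of codimension $e^2$. Hence the $L$-tuples in which more than $L/10$ matrices have rank below $9k/10$ form a closed cone of codimension at least $Lk^2/1000\ge m$. A generic $m$-dimensional subspace meets this cone only at zero. By the Nullstellensatz this remains true over every extension field. Let $(N_1,\dots,N_L)$ be an isomorphism from $\mathbb C^m$ onto that subspace.

*Proof of Proposition 2.* The open set of Definition 1 is Zariski dense in the complexified input space, which is irreducible. The circuit is therefore correct at every complex input at which it is defined.

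Differentiate with respect to one coordinate of an initial state. Inputs have constant derivatives. A product $g=uv$ has $g'=u'v+uv'$, and a reciprocal $g=1/u$ has $g'=-g^2u'$. By induction, the derivative of a gate at depth $\delta$ is a polynomial of degree at most $2\delta$ in the inputs and gates.

On the test family, the Jacobian of $h_T$ with respect to $h_0$ is $(\prod_ta_t)\,C_T\,\iota(G_T\cdots G_1)$. The entries of $G_T\cdots G_1$ are fixed linear combinations of its entries, so they have degree at most $2D$. The matrix $M$ is the product of these matrices over the $n$ blocks. □

### A.2 Proof of Proposition 3 (A Point at Infinity)

We use two standard facts.

- A system of $r$ polynomial equations in $r$ unknowns over an algebraically closed field has at most as many nonsingular solutions as the product of the degrees (Bézout).
- If $F$ is a function field in one variable over $E$ and $u\in F$ is transcendental over $E$, then the pole divisor of $u$ has degree $[F:E(u)]$ (Stichtenoth, 2009, Theorem 1.4.11).

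*Proof.* **Step 1: a sequence of degrees.** For each $j$, the determinant of $(\partial f_a/\partial p_b)_{a,b\le j}$ is nonzero, since specializing the coefficients to $f_a=p_a$ makes it $1$. So $B,f_1,\dots,f_j,p_{j+1},\dots,p_m$ is a transcendence basis of $F$ over $K$. Put

$$\delta_j=[F:K(B,f_1,\dots,f_j,p_{j+1},\dots,p_m)],\qquad 0\le j\le m.$$

Clearly $\delta_0=1$. To bound $\delta_m$, regard $p$ and $g$ as $m+S$ unknowns over $K(B,f_1,\dots,f_m)$. They satisfy the $m$ linear equations defining the $f_a$, and $S$ gate equations $g=uv$ or $gu=1$ of degree at most two. The gate equations have an invertible triangular Jacobian in $g$, and eliminating it leaves $(\partial f_a/\partial p_b)_{a,b\le m}$. The $\delta_m$ embeddings of $F$ into an algebraic closure therefore give distinct nonsingular solutions. Hence $\delta_m\le2^S$, and some $j\ge1$ has $\delta_j\le\theta\delta_{j-1}$.

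**Step 2: choice of the absolute value.** Let $E=K(B,f_1,\dots,f_{j-1},p_{j+1},\dots,p_m)$. Then $F$ is a function field in one variable over $E$. The pole divisors of $p_j$ and $f_j$ have degrees $\delta_{j-1}$ and $\delta_j$. So at some pole of $p_j$, the pole order of $f_j$ is at most $\theta$ times that of $p_j$. The associated absolute value is trivial on $E$ and satisfies

$$|p_j|>1,\qquad |f_j|\le|p_j|^\theta\le R^\theta.$$

**Step 3: all gates are small.** Let $\alpha$ be the list of coefficients of $f_j$. Define $E'$ and $F'$ like $E$ and $F$, but without adjoining $\alpha$. Then $F'$ contains all $p_a$ and $g_b$, and has transcendence degree one over $E'$. The absolute value is trivial on $E'$ and nontrivial on $F'$, so the residue field of $F'$ is algebraic over $E'$.

The field $E=E'(\alpha)$ embeds in the residue field of $F$. The residues of $\alpha$ are therefore algebraically independent over $E'$, and hence over the residue field of $F'$. No cancellation of leading terms can thus occur in $f_j$:

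$$|f_j|=\max\{|p_1|,\dots,|p_m|,|g_1|,\dots,|g_S|\}.$$

This bounds the gates by $R^\theta$. The inputs are affine in $p$ over $\mathbb C(B)$, so they are bounded by $R$. This proves (i).

**Step 4: derivatives.** By the Newton–Puiseux theorem, $F$ embeds isometrically over $E(p_j)$ into a field of Laurent series in $p_j^{-1/e}$, for some $e$, with coefficients in the algebraic closure of $E$. The derivation $\partial_c$ preserves $E$ and annihilates $p_j$. Extend it to the algebraic closure of $E$ and apply it to the series coefficient by coefficient. The resulting derivation does not increase absolute values. It agrees with $\partial_c$ on $E(p_j)$, hence on the separable algebraic extension $F$. This proves (ii). □

### A.3 Proof of Proposition 4 (Small Products Have Degenerate Periods)

*Proof.* Let $v_i$ be the volume of the first $k$ columns of $M_i$. Then $v_0=1$ and $v_L\le\|M\|^k$. Each $B_{i,l}$ is invertible over $\mathcal O$, so $\binom{P_i}{Q_i}$ has volume $v_{i-1}$.

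**Step 1: normalization.** Multiply $\binom{P_i}{Q_i}$ on the right by the inverse of a $k\times k$ submatrix whose determinant has largest absolute value. By Cramer's rule the result $V=\binom PQ$ is integral, and it contains an identity submatrix. Hence $\|Vu\|=\|u\|$ for all $u\in F^k$. Moreover $PQ^{-1}=W_i$, and $v_i/v_{i-1}$ is the volume of $U_iV$.

**Step 2: the residue of $Q$ has rank at least $k-\rho(W_i)$.** Write $W_i=W'+W''$ with $W'$ integral and $W''$ of rank $\rho(W_i)$. For $u$ in the kernel of $W''Q$ we have $\|Pu\|=\|W'Qu\|\le\|Qu\|$, and so $\|Qu\|=\|u\|$. The integral vectors of this kernel reduce to a space of dimension $k-\rho(W_i)$ on which $\bar Q$ is injective.

**Step 3: growth in one period.** Both $U_i$ and $U_i^{-1}$ have norm at most $R$. All singular values of $U_iV$ thus lie in $[R^{-1},R]$, and always $v_i/v_{i-1}\ge R^{-k}$.

Let $\pi$ be a coordinate of $p$ with $|\pi|=R$, and let $p^*\ne0$ be the residue of $p/\pi$. The number of singular values equal to $R$ is the rank of the residue of $U_iV/\pi$. That residue is $\binom{N_i(p^*)\bar Q}{0}$. If $N_i(p^*)$ has rank at least $9k/10$ and period $i$ is not degenerate, its rank is at least $9k/10-3k/20=3k/4$. For such a period,

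$$v_i/v_{i-1}\ge R^{3k/4}R^{-k/4}=R^{k/2}.$$

**Step 4: summation.** Suppose that fewer than $L/5$ periods are degenerate. By (C), the last bound holds for at least $7L/10$ periods. Hence

$$\log_Rv_L\ge\frac{7L}{10}\cdot\frac k2-\frac{3L}{10}\cdot k=\frac{Lk}{20},$$

which contradicts $v_L\le\|M\|^k<R^{Lk/20}$. □

### A.4 Proof of Proposition 5 (Degenerate Periods Multiply Matrices)

**Conventions.** Let $\Lambda=F[x,y,z]/(x^2,y^2,z^2)$, and write $[\,\cdot\,]$ for the coefficient of $xyz$. A *direction* is a vector over $F$ indexed by the entries of $B$. Given directions $\xi,\eta,\zeta$, let $\tau_0:F\to\Lambda$ be the $K$-algebra homomorphism

$$B\mapsto B+x\xi+y\eta+z\zeta,\qquad p\mapsto p.$$

Let $\tau:F\to\Lambda$ be the homomorphism that moves $B$ in the same way but fixes $f_1,\dots,f_{j-1},p_j,\dots,p_m$. It is given by Taylor's formula in the commuting derivations $\partial_c$. In particular $[\tau\varphi]=\sum\xi_a\eta_b\zeta_c\,\partial_a\partial_b\partial_c\varphi$, so Proposition 3(ii) gives

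$$\big|[\tau\varphi]\big|\le|\varphi|\,\|\xi\|\,\|\eta\|\,\|\zeta\|.\tag{3}$$

*Proof.* **Step 1: one function for all periods.** Multiply $B_{i,10}\cdots B_{i,1}$ on the left by $\left(\begin{smallmatrix}I&0\\ \epsilon\Gamma&I\end{smallmatrix}\right)$, where $\epsilon^2=0$. This multiplies $\det Q_{i'}$ by $1+\epsilon\operatorname{tr}(W_{i,i'}\Gamma)$ for some $k\times k$ matrix $W_{i,i'}$. We have $W_{i,i'}=0$ for $i'<i$. Since $Q_i$ becomes $Q_i+\epsilon\Gamma P_i$, we also have $W_{i,i}=W_i$.

For a set $J$ of periods put

$$\Phi=\prod_{i'\in J}\det Q_{i'},\qquad W_i^J=\sum_{i'\in J}W_{i,i'}.$$

Decide membership in $J$ in the order $i=L,\dots,1$. The two options for period $i$ give values of $W_i^J$ that differ by $W_i$. One of them thus has $\rho(W_i^J)\ge\rho(W_i)/2$, and subsequent decisions do not change it. With these choices, $W_i^J$ has at least $3k/40\ge s$ singular values above $1$ in every degenerate period.

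**Step 2: matrix products in the third derivative.** Fix a degenerate period, and view $W_i^J$ as a map from the lower half of $F^{2k}$ to the upper half. Choose $\mathcal O$-bases $(e_a)$ of the upper half and $(e'_a)$ of the lower half such that $W_i^Je'_a=\sigma_ae_a$, with $|\sigma_a|>1$ for $a\le s$. Put $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_s)$ and

$$V_0=\langle e_1,\dots,e_s\rangle,\quad V_1=\langle e_{s+1},\dots,e_{2s}\rangle,\quad V_2=\langle e'_{s+1},\dots,e'_{2s}\rangle,\quad V_3=\langle e'_1,\dots,e'_s\rangle.$$

Given $X_i,Y_i,Z_i\in F^{s\times s}$, let $\hat X:V_0\to V_1$, $\hat Y:V_1\to V_2$ and $\hat Z:V_2\to V_3$ have the matrices $X_i\Sigma^{-1}$, $Y_i$ and $Z_i$. Extend them by zero on the other basis vectors. With $\mathsf a=I+x\hat X$, $\mathsf b=I+y\hat Y$ and $\mathsf c=I+z\hat Z$, we have $\mathsf a\mathsf b\mathsf a^{-1}\mathsf b^{-1}=I-xy\hat Y\hat X$, and therefore

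$$\mathsf a\,\mathsf b\,\mathsf a^{-1}\mathsf b^{-1}\,\mathsf c\;\mathsf b\,\mathsf a\,\mathsf b^{-1}\mathsf a^{-1}\,\mathsf c^{-1}=I+xyz\,\hat Z\hat Y\hat X.\tag{4}$$

Call the ten factors $H_{10},\dots,H_1$ from left to right. Put $O_l=B_{i,10}\cdots B_{i,l+1}$, with $O_{10}=I$, and replace $B_{i,l}$ by $O_l^{-1}H_lO_lB_{i,l}$. The conjugations telescope, so $B_{i,10}\cdots B_{i,1}$ is multiplied on the left by Equation 4.

Doing this in every degenerate period defines directions $\xi,\eta,\zeta$ that are linear in $X,Y,Z$ respectively. They involve pairwise disjoint sets of transitions. If $X,Y,Z$ are integral, then

$$\|\xi\|<1,\qquad\|\eta\|\le1,\qquad\|\zeta\|\le1,\tag{5}$$

because the $O_l$ are invertible over $\mathcal O$ and $\|\Sigma^{-1}\|<1$. Step 1 with $\epsilon=xyz$ gives

$$[\tau_0\Phi]/\Phi=\sum_i\operatorname{tr}(\Sigma Z_iY_iX_i\Sigma^{-1})=\mathrm{MM}_{q,s}(X,Y,Z),\tag{6}$$

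where the sum runs over the degenerate periods, each with its own $\Sigma$.

**Step 3: third derivatives of gates have low rank.** For these directions, we claim that every $F$-linear combination of the trilinear forms $[\tau_0g_b]$ has rank at most $6S_{\rm mix}$.

Write $u_0,u_x,\dots,u_{xyz}$ for the coefficients of $\tau_0u$. An input or non-mixing gate depends on at most one transition, so it has no coefficient of order two or three. For a mixing gate $g=uv$,

$$g_{yz}=u_0v_{yz}+v_0u_{yz}+u_yv_z+v_yu_z,$$

$$g_{xyz}=u_0v_{xyz}+v_0u_{xyz}+(u_xv_{yz}+v_xu_{yz})+(u_yv_{xz}+v_yu_{xz})+(u_zv_{xy}+v_zu_{xy}).$$

For a mixing gate $v=1/u$, the same identities hold with left sides zero, and they can be solved for $v_{yz}$ and $v_{xyz}$.

By induction, all $yz$-coefficients lie in the span of the $2S_{\rm mix}$ products $u_yv_z$ and $v_yu_z$ contributed by the mixing gates. The same holds for $xz$ and $xy$. By a second induction, every $xyz$-coefficient is a sum of these $6S_{\rm mix}$ products, each multiplied by a linear form in the remaining argument. Such sums are closed under linear combination, which proves the claim.

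**Step 4: comparing the two expansions.** The matrix $(\partial f_a/\partial p_b)_{a,b<j}$ is invertible, where derivatives are taken in the basis $(B,p)$. Choose $\lambda_1,\dots,\lambda_{j-1}\in F$ with $\partial\Phi/\partial p_b=\sum_a\lambda_a\,\partial f_a/\partial p_b$ for all $b<j$. For $b<j$ define

$$\Delta_b=\tau p_b-p_b,\qquad \Psi_b=\tau_0\frac{\partial\Phi}{\partial p_b}-\sum_{a<j}\lambda_a\,\tau_0\frac{\partial f_a}{\partial p_b}.$$

Each of these $2(j-1)$ elements of $\Lambda$ has constant term zero. Its coefficients of $x$, $y$ and $z$ are one linear form evaluated at $\xi$, $\eta$ and $\zeta$. Requiring them all to vanish confines $X,Y,Z$ to subspaces $\mathcal K_1,\mathcal K_2,\mathcal K_3$ of $(F^{s\times s})^q$, each of codimension at most $2m$.

On these subspaces, $\Delta_b$ and $\Psi_b$ lie in the ideal $(xy,xz,yz)$, whose square is zero. Taylor's formula in $p$ then reads

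$$\tau\varphi=\tau_0\varphi+\sum_{b<j}\tau_0\Big(\frac{\partial\varphi}{\partial p_b}\Big)\Delta_b\qquad(\varphi\in F).$$

Apply it to $\Phi$ and to $f_1,\dots,f_{j-1}$, and combine the results with the weights $\lambda_a$. Since $\tau f_a=f_a$ and $\Psi_b\Delta_b=0$, we obtain

$$[\tau\Phi]=[\tau_0\Phi]-\sum_{a<j}\lambda_a[\tau_0f_a].\tag{7}$$

The $f_a$ are linear combinations of gates and of the $p_b$, and $\tau_0$ fixes the $p_b$. By Step 3, the form $\mathcal T=\sum_a\lambda_a[\tau_0f_a]/\Phi$ has rank at most $6S_{\rm mix}$ over $F$. Equations 3, 5, 6 and 7 give

$$\big|\mathrm{MM}_{q,s}(X,Y,Z)-\mathcal T(X,Y,Z)\big|<1\tag{8}$$

for all integral $(X,Y,Z)\in\mathcal K_1\times\mathcal K_2\times\mathcal K_3$.

**Step 5: reduction.** The integral vectors of each $\mathcal K_a$ form a direct summand of $(\mathcal O^{s\times s})^q$, so they reduce to a subspace of the same codimension. Choose $\mathcal O$-bases of the three summands. By Equation 8, the coefficients of $\mathcal T$ in these bases are integral, and their residues are the coefficients of $\mathrm{MM}_{q,s}$ restricted to the reduced subspaces.

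The rational polynomials that define border rank at most $6S_{\rm mix}$ vanish on the coefficients of $\mathcal T$, hence on their residues. Finally, the algebraic closure of the residue field has characteristic zero and the cardinality of the continuum. It is therefore isomorphic to $\mathbb C$, and an isomorphism carries the reduced subspaces to the required ones. □

### A.5 Proof of Theorem 1 (Work of a Parallel Recurrence)

We use the Borel fixed point theorem: a connected solvable linear algebraic group acting on a nonempty projective variety has a fixed point (Borel, 1991, Theorem 10.4).

**Lemma 1** (Matrix Multiplication Survives Restriction)**.** *Let $s\ge6$ be divisible by $3$. The restriction of $\mathrm{MM}_{q,s}$ to three subspaces of codimension at most $qs^2/54$ has border rank at least $(q/2)(s/3)^\omega$.*

*Proof.* Let $r$ be the border rank of the restriction. The triples of subspaces of the given dimensions on which the border rank is at most $r$ form a nonempty closed subset of a product of Grassmannians. This subset is preserved by

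$$(X_i,Y_i,Z_i)\mapsto(\beta_iX_i\alpha_i^{-1},\ \gamma_iY_i\beta_i^{-1},\ \alpha_iZ_i\gamma_i^{-1}),$$

where $\alpha_i,\beta_i,\gamma_i$ range independently over the invertible upper triangular matrices. We may therefore assume that the three subspaces are fixed by this group.

The diagonal matrices act on the matrix units of each argument with distinct characters, so each subspace is spanned by matrix units. By triangular invariance, if the unit $(a,b)$ of summand $i$ is absent, so are all its units $(a',b')$ with $a'\ge a$ and $b'\le b$.

Call a unit *central* if $s/3<a,b\le2s/3$. An absent central unit costs more than $s^2/9$ in codimension, so each subspace lacks a central unit in at most $q/6$ summands. At least $q/2$ summands thus have all central units in all three subspaces. Restricting to those units gives at least $q/2$ independent products of size $s/3$, and Proposition 1 applies. □

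*Proof of Theorem 1.* If $T\le880D$, then (b) is trivial. Otherwise $T\ge11$, and we have $L\ge nT/22$ and $k\ge d/8$.

**Case 1: $2nD\theta\ge L/20$.** Then $2^{S/m}\ge T/(880D)$, so

$$S\ge m\log_2\frac T{880D}\ge\frac{nTd^2}{22\cdot64\cdot10^6}\,\log_2\frac T{880D}.$$

**Case 2: $2nD\theta<L/20$.** By Equation 2 and Proposition 4, the number of degenerate periods is $q\ge L/5$. Since

$$\frac{qs^2}{54}\ge\frac{Lk^2}{75000}\ge2m,$$

Lemma 1 applies to the subspaces of Proposition 5. It gives

$$6S_{\rm mix}\ge\frac L{10}\Big(\frac k{50}\Big)^\omega\ge\frac{nT}{220}\Big(\frac d{400}\Big)^\omega.$$

As $\omega\le3$, the constant $c=10^{-11}$ serves in both cases. The last assertion follows because $S\ge S_{\rm mix}$. □

### A.6 Proofs of Section 4

*Proof of Corollary 1.* If $D=o(T)$, the speed-up eventually exceeds the threshold of Theorem 1, so $w(d)\ge cd^\omega$ for $d\ge4000$. Conversely, for every $\varepsilon>0$ a bilinear algorithm composes two affine maps of $\mathbb R^d$ with $O(d^{\omega+\varepsilon})$ gates in depth one. A parallel scan uses $O(T)$ compositions in $O(\log T)$ levels, and even returns every $h_t$. □

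*Proof of Corollary 2.* Let the merge have $w$ gates. Run the scheme and multiply the decoded product by $h_0$. This evaluates one block with $a_t=1$ and $b_t=0$. For fixed $d$ it has $S=O(T)$ and $D=O(\log T)$, so (b) fails for large $T$. Encoder gates are not mixing, hence $S_{\rm mix}\le(T-1)w+O(1)$. Dividing (a) by $T$ and letting $T\to\infty$ gives $w\ge cd^\omega$. □

*Proof of Corollary 3.* Put $d=\lfloor b/2\rfloor$ and consider $h_t=A_th_{t-1}$. When the coordinates of $h_0,h_1,\dots$ are listed consecutively, each coordinate after those of $h_0$ is a linear combination of the preceding $2d-1$ entries. Setting the unused coefficients and initial values to zero turns the circuit into one that evaluates a $\mathrm{GL}(d,\mathbb R)$ block of length $\lfloor T/d\rfloor$. For large $T$, Theorem 1 gives $S\ge c\lfloor T/d\rfloor d^\omega$. □
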